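\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.}\ }{\hspace*{\fill}$\Box$\par\vskip 4mm}

\floatstyle{ruled}
\newfloat{algo}{bhpt}{lop}
\floatname{algo}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FacLoc}{\mathit{FacLoc}}

\title{An Expected-Constant-Round Voting Algorithm for\\
Bipartite Metric Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \textit{metric facility location} one opens some facilities, each at its own
price, and connects every client to one of them, with the aim of keeping the
prices plus the connection distances small. Hegeman and Pemmaraju (DISC 2013)
studied the problem in the $\mathcal{CONGEST}$ model on the $n$-node complete
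bipartite network of facilities and clients, with costs of $O(\log n)$ bits.
They obtained a $288$-approximation in $O((\log\log n)^3)$ expected rounds. We
give a short, self-contained proof of their theorem in a stronger form: in the
same setting, a randomized algorithm always returns a $16$-approximation and
takes $O(1)$ expected rounds. Each facility announces a radius, each client
votes for one facility, and each facility opens independently with probability
equal to its number of votes divided by the number of clients within its radius
(capped at $1$). The analysis comes down to one induction over the facilities.
It needs no ruling set, routing scheme, linear program, or concentration bound.
\end{abstract}

\section{Introduction}
\label{section:Introduction}

When a network has constant diameter, the obstacle to fast computation is
bandwidth. Facility location is a good example: the input has an entry for every
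facility--client pair, and in general no node can collect it quickly. The
fastest algorithms for general opening costs have dealt with this by reducing
the problem to symmetry breaking in a graph of conflicting facilities. This
paper shows that independent coin tosses, with suitably chosen probabilities,
are enough.

An instance has nonempty sets $\mathcal{F} = \{x_1,\ldots,x_{n_f}\}$ of
\textit{facilities} and $\mathcal{C} = \{y_1,\ldots,y_{n_c}\}$ of
\textit{clients}, \textit{opening costs} $f_i \geq 0$, and \textit{connection
costs} $D(x_i,y_j) \geq 0$. Opening a nonempty set $F \subseteq \mathcal{F}$
costs
\[
\FacLoc(F) = \sum_{x_i \in F} f_i + \sum_{y_j \in \mathcal{C}} D(F,y_j),
\qquad\text{where } D(F,y) = \min_{x \in F} D(x,y),
\]
and $\OPT$ denotes the minimum of this quantity. We assume throughout that the
instance is \textit{metric}: $D(x,y') \leq D(x,y) + D(x',y) + D(x',y')$ for all
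facilities $x,x'$ and clients $y,y'$.

In the distributed problem, called \textsc{BipartiteFacLoc} in \cite{HP13}, the
network is the complete bipartite graph on $\mathcal{F}$ and $\mathcal{C}$, with
$n = n_f + n_c$ nodes. Communication follows the $\mathcal{CONGEST}$ model:
rounds are synchronous, each link carries $O(\log n)$ bits in each direction per
round, and nodes have distinct $O(\log n)$-bit identifiers and private
randomness. A node starts out knowing the connection costs on its own links, and
a facility also knows its opening cost. As in \cite{HP13}, each cost fits in
$O(\log n)$ bits. We take the costs to be integers; a note at the end of
Section~\ref{section:Checking} covers other encodings.

Distributed facility location on this network was introduced by Moscibroda and
Wattenhofer \cite{MW05}, and Pandit and Pemmaraju \cite{PP09} gave a
$7$-approximation for the metric case in $O(\log n)$ rounds. The main theorem of
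Hegeman and Pemmaraju \cite{HP13} (see also \cite{HP15}) is a
$288$-approximation with expected running time
$O((\log\log n_f)^2 \cdot \log\log\min\{n_f,n_c\})$. We prove that theorem with
the same hypotheses, a factor of $16$ that holds in every execution, and an
expected running time of $O(1)$ rounds (Theorem~\ref{theorem:main}).

Constant-round algorithms were already known in related settings. Gehweiler,
Lammersen and Sohler \cite{GLS06} gave one for \textit{uniform} opening costs on
a \textit{clique}, where each node is both a facility and a client. For
arbitrary opening costs on a clique, Berns, Hegeman and Pemmaraju \cite{BHP12}
reduced the problem to computing a ruling set. That step was accelerated in
\cite{HPS14} and brought down to $O(1)$ rounds by Cambus, Kuhn, Pai and Uitto
\cite{CKPU23}. We know of no earlier expected-constant-round
$O(1)$-approximation for \textsc{BipartiteFacLoc}.

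\subsection{Overview of Technical Contributions}

\textbf{The ruling-set approach.} The proof in \cite{HP13} has three parts. The
first reduces the problem to finding a $2$-ruling set in a graph on the
facilities. The edges of this graph are known only to clients, often to many at
once, so the second part is a hashing protocol that removes duplicate reports.
Even the number of edges is unknown, so the third part searches for a good
sampling probability by a random walk. The clique algorithm of \cite{CKPU23}
does not directly replace these parts, since it starts from nodes that know
their neighbors, and it needs a routing protocol and a concentration analysis of
its own. Our algorithm never forms this graph. We therefore neither use nor
reprove the ruling-set and dissemination subroutines of \cite{HP13}.

\textbf{The voting approach.} Each facility $x_i$ picks a radius $r_i$ at which
the $b_i$ clients in its ball could cover its opening cost by paying $r_i$
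apiece. Each client votes for one facility, and each vote adds $1/b_i$ to the
probability that its recipient $x_i$ opens. A vote thus buys at most $r_i$ worth
of opening cost, which we charge to the voter. Two observations control the
connection cost.

\begin{itemize}
\item \textbf{The votes from a ball add up to a whole facility.} Clients break
ties in favor of smaller balls. As a result, either some client in the ball of
$x_i$ votes for a facility of at most half the radius, or the $b_i$ votes from
this ball are each worth at least $1/b_i$. In the latter case a facility near
$x_i$ opens with probability at least $1 - 1/e$.

\item \textbf{A fixed order supplies independence.} Sort the facilities by
radius and then by ball size. If none of the recipients of these votes opens, we
move to a nearby facility that precedes all of them. From there on we look only
at earlier facilities, whose coins have not been examined.
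\end{itemize}

\textbf{Sources of the ideas.} The radii are those of Mettu and Plaxton
\cite{MP03}, in the ball-counting form of \cite{BCIS05,GLS06}. Lower-bounding
$\OPT$ by one radius-based value per client is due to \cite{BHP12}, and the
min--max form of the value that we use appears in Cohen-Addad, Kuhn and
Parsaeian \cite{CKP25}. Voting is familiar from parallel set cover \cite{RV98},
and the $1/e$ estimate from randomized rounding \cite{CS03}. Fractional
solutions have also been derived from Mettu--Plaxton radii in recent work on
Euclidean clustering \cite{CJJLW26}.

The closest earlier argument is that of Czumaj, Gao, Jiang, Krauthgamer and
Vesel\'y \cite{CGJKV24}, for uniform opening costs in massively parallel
Euclidean clustering. They also avoid ruling sets, and the dichotomy ``either
the radius halves or a nearby facility opens with constant probability'' is
theirs. They combine two opening rules, independent sampling and local minima of
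random labels, and analyze a random path through overlapping balls. Such paths
go back to An, Norouzi-Fard and Svensson \cite{ANS15}, who use them to round an
LP solution. What we add is a single voting rule that handles arbitrary opening
costs, together with the fixed order, which replaces the analysis of a random
path by a short induction.

Section~\ref{section:Voting} shows that voting gives a $14$-approximation in
expectation in three rounds. Section~\ref{section:Checking} turns this into a
guarantee for every execution by checking the cost and retrying. No result from
the literature is needed in either section.

\section{Opening Facilities by Voting}
\label{section:Voting}

This section presents the opening rule and bounds its expected cost. For the
analysis, extend $D$ to all pairs of nodes by taking shortest-path distances in
the network, with the connection costs as edge lengths. The metric condition
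lets us shortcut any three consecutive edges of a path, so the extension leaves
facility--client costs unchanged. It is symmetric and obeys the triangle
inequality.

\subsection{Algorithm}

Let $B(x,r) = \{y \in \mathcal{C} : D(x,y) \leq r\}$. The \textit{radius} $r_i$
of $x_i$ is the least $r \in \{0\} \cup \{2^t : t \in \mathbb{Z}\}$ such that
\begin{equation}
B(x_i,r) \neq \emptyset \quad\text{and}\quad r \cdot |B(x_i,r)| \geq f_i.
\label{eq:radius}
\end{equation}
A least such $r$ exists, because (\ref{eq:radius}) is equivalent to
$r \geq \min_{1 \leq m \leq n_c} \max\{d_m, f_i/m\}$, where $d_m$ is the
distance from $x_i$ to its $m$th nearest client. Put $B_i = B(x_i,r_i)$ and
$b_i = |B_i| \geq 1$.

From now on, \textit{the facilities are numbered in lexicographically increasing
order of $(r_i, b_i, \text{identifier})$}. The \textit{bid} of client $y_j$ is
\[
\alpha_j = \min_{1 \leq i \leq n_f} \max\{r_i, D(x_i,y_j)\},
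\]
and we write $A = \sum_j \alpha_j$ for the sum of all bids.

\begin{algo}
\textbf{Input:} An instance of \textsc{BipartiteFacLoc}\\
\textbf{Output:} A random set $F$ of open facilities, known to every client
{\small
\begin{enumerate}
\item Each facility $x_i$ sends its identifier, $r_i$ and $b_i$ to all clients.
\item Each client $y_j$ sends a vote to the lowest-numbered facility $x_i$ with
$\max\{r_i, D(x_i,y_j)\} = \alpha_j$.
\item Each facility $x_i$, having received $v_i$ votes, joins $F$ independently
with probability $p_i = \min\{1, v_i/b_i\}$ and tells all clients the outcome.
\end{enumerate}}
\caption{\textsc{Vote}}
\label{alg:vote}
\end{algo}

Each step of Algorithm~\ref{alg:vote} takes one round. A facility computes $r_i$
and $b_i$ from its own input, and they fit in one message. After Step~1, every
client knows the numbering and its own bid. Note that the votes, and hence the
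probabilities $p_i$, are deterministic. The only randomness is one coin per
facility in Step~3.

\subsection{Analysis}

We compare both the optimum and the algorithm with $A$.

\subsubsection{Lower Bound on the Optimum}

\begin{lemma}
$A \leq 2 \cdot \OPT$.
\label{lemma:lower}
\end{lemma}
\begin{proof}
Every facility satisfies $r_i \cdot |B(x_i,r_i/2)| \leq 2f_i$. This is trivial
if $r_i = 0$ or the ball is empty, and otherwise it holds because $r_i/2$
violates (\ref{eq:radius}). Now let $x_i$ be open in an optimal solution, and
let $C_i$ be the set of clients it serves. For $y_j \in C_i$ we have
$\alpha_j \leq \max\{r_i, D(x_i,y_j)\}$, which equals $r_i$ if
$y_j \in B(x_i,r_i/2)$ and is at most $2D(x_i,y_j)$ otherwise. Hence
\[
\sum_{y_j \in C_i} \alpha_j \leq 2f_i + 2\sum_{y_j \in C_i} D(x_i,y_j).
\]
Sum over the facilities of the optimal solution.
\end{proof}

\subsubsection{Upper Bound on the Expected Cost}

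Let $S_i$ be the set of facilities that receive a vote from some client in
$B_i$. It is nonempty because $B_i$ is.

\begin{lemma}
For every facility $x_i$ the following hold.
\begin{enumerate}
\item[(a)] Every $x_k \in S_i$ has $k \leq i$ and $D(x_i,x_k) \leq 2r_i$.
\item[(b)] If $S_i = \{x_i\}$, then $p_i = 1$.
\item[(c)] If all members of $S_i$ have radius $r_i$, then
$\Prob(S_i \cap F = \emptyset) \leq 1/e$.
\end{enumerate}
\label{lemma:votes}
\end{lemma}
\begin{proof}
(a) Suppose $y_j \in B_i$ votes for $x_k$. Then
\[
\max\{r_k, D(x_k,y_j)\} = \alpha_j \leq \max\{r_i, D(x_i,y_j)\} = r_i.
\]
So $D(x_i,x_k) \leq D(x_i,y_j) + D(x_k,y_j) \leq 2r_i$ and $r_k \leq r_i$. If
$r_k < r_i$, then $k < i$ by the numbering. If $r_k = r_i$, then equality holds
in the display, so $x_i$ also attains $\alpha_j$, and $k \leq i$ by the voting
rule.

(b) All $b_i$ clients of $B_i$ vote for $x_i$.

(c) We may assume that $p_k < 1$ for all $x_k \in S_i$. By (a) and the
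numbering, each $x_k \in S_i$ has $b_k \leq b_i$, and so
$p_k = v_k/b_k \geq v_k/b_i$. Together these facilities receive at least the
$b_i$ votes from $B_i$. Thus $\sum_{x_k \in S_i} p_k \geq 1$, and
$\prod_{x_k \in S_i}(1-p_k) \leq \exp(-\sum_{x_k \in S_i} p_k) \leq 1/e$.
\end{proof}

Parts (a) and (b) show that $x_1$ always opens. We may therefore define $Z_i$ to
be the distance from $x_i$ to the nearest open facility \textit{among
$x_1,\ldots,x_i$}. This random variable depends only on the coins of
$x_1,\ldots,x_i$.

\begin{lemma}
$\E(Z_i) \leq 5r_i$ for every $i$.
\label{lemma:distance}
\end{lemma}
\begin{proof}
Assume that the bound holds for all indices smaller than $i$. Let $x_k$ be the
lowest-numbered member of $S_i$. By Lemma~\ref{lemma:votes}(a), $k \leq i$ and
$D(x_i,x_k) \leq 2r_i$.

\textit{Case 1: $p_k = 1$.} Then $Z_i \leq 2r_i$ always. This case includes
$i = 1$.

\textit{Case 2: $r_k < r_i$.} Then $k < i$, and $r_k \leq r_i/2$ because nonzero
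radii are powers of two. Since $Z_i \leq 2r_i + Z_k$, we get
$\E(Z_i) \leq 2r_i + 5r_i/2 \leq 5r_i$.

\textit{Case 3: $p_k < 1$ and $r_k = r_i$.} The members of $S_i$ have indices
between $k$ and $i$, so they all have radius $r_i$. By
Lemma~\ref{lemma:votes}(c), the event $N$ that none of them opens has
probability at most $1/e$. Since $p_k < 1$, parts (a) and (b) applied to $x_k$
give a facility $x_\ell \in S_k$ with $\ell < k$ and
$D(x_k,x_\ell) \leq 2r_k$. In particular $D(x_i,x_\ell) \leq 4r_i$ and
$r_\ell \leq r_i$. If $N$ does not occur, then $Z_i \leq 2r_i$, and in any event
$Z_i \leq 4r_i + Z_\ell$. Therefore
\[
Z_i \leq 2r_i + \mathbf{1}_N \cdot (2r_i + Z_\ell).
\]
The event $N$ is determined by coins of index at least $k$, and $Z_\ell$ by
coins of index at most $\ell < k$. They are independent, and so
\[
\E(Z_i) \leq 2r_i + \frac{2r_i + 5r_\ell}{e}
\leq \Bigl(2 + \frac{7}{e}\Bigr) r_i \leq 5r_i.
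\]
\end{proof}

\begin{theorem}
On every instance of \textsc{BipartiteFacLoc}, Algorithm~\ref{alg:vote} takes
three rounds and opens a nonempty set $F$ with
$\E(\FacLoc(F)) \leq 7A \leq 14 \cdot \OPT$.
\label{theorem:expected}
\end{theorem}
\begin{proof}
If $y_j$ votes for $x_i$, then both $r_i$ and $D(x_i,y_j)$ are at most
$\alpha_j$. Since $f_i \leq r_i b_i$, the expected opening cost is
\[
\sum_i p_i f_i \leq \sum_i v_i r_i \leq \sum_j \alpha_j = A.
\]
For $y_j$ voting for $x_i$, Lemma~\ref{lemma:distance} gives
$\E(D(F,y_j)) \leq D(x_i,y_j) + \E(Z_i) \leq 6\alpha_j$. The expected connection
cost is thus at most $6A$. Lemma~\ref{lemma:lower} gives the last inequality.
\end{proof}

\section{Guaranteeing the Approximation Factor}
\label{section:Checking}

The approximation factor in \cite{HP13} holds in every execution, and only the
running time is random. We obtain the same kind of guarantee because the network
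can evaluate both $\FacLoc(F)$ and the benchmark $A$.

\subsection{Algorithm}

Algorithm~\ref{alg:repeat} holds the vote once and then repeats the coin tosses
until the outcome is cheap. Facility $x_1$, which every client can identify
after the first round, acts as the judge.

\begin{algo}
\textbf{Input:} An instance of \textsc{BipartiteFacLoc}\\
\textbf{Output:} A set $F$ of open facilities, and a connection for every client
{\small
\begin{enumerate}
\item Run Steps 1 and 2 of \textsc{Vote}, with each facility $x_i$ adding $f_i$
to its first message.
\item Repeat the following \textit{trial} until one is accepted.
\begin{enumerate}
\item Run Step 3 of \textsc{Vote} with fresh coins, obtaining a new set $F$.
\item Each client $y_j$ sends $\alpha_j$, $D(F,y_j)$ and
$\sum_{x_i \in F} f_i$ to $x_1$.
\item Facility $x_1$ computes $A$ and $\FacLoc(F)$, accepts if
$\FacLoc(F) \leq 8A$, and sends its verdict to all clients.
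\item The clients forward the verdict to all facilities.
\end{enumerate}
\item The facilities in the accepted set $F$ open, and each client uses the
closest one.
\end{enumerate}}
\caption{\textsc{VoteAndCheck}}
\label{alg:repeat}
\end{algo}

\subsection{Analysis}

\begin{theorem}
On every instance of \textsc{BipartiteFacLoc} (metric, with arbitrary
nonnegative $O(\log n)$-bit costs), Algorithm~\ref{alg:repeat} runs in $O(1)$
expected rounds of the $\mathcal{CONGEST}$ model, and its output $F$ always
satisfies $\FacLoc(F) \leq 16 \cdot \OPT$.
\label{theorem:main}
\end{theorem}
\begin{proof}
An accepted set costs at most $8A \leq 16 \cdot \OPT$, by
Lemma~\ref{lemma:lower}. By Theorem~\ref{theorem:expected} and Markov's
inequality, a trial is rejected with probability at most $7/8$. (If $A = 0$,
the expected cost is $0$ and the first trial is accepted.) The trials are
independent, so their expected number is at most $8$.

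Each message holds a constant number of items, and each item is a bit, an
identifier, a count, a radius, an input cost, or a sum of at most $n$ input
costs. All of these take $O(\log n)$ bits. Step~1 uses two rounds, a trial uses
four, and Step~3 uses none. The expected total is at most $2 + 4 \cdot 8 = 34$
rounds.
\end{proof}

\noindent
\textbf{Note on the encoding of costs.} Integrality is used only to fit the sum
$\sum_{x_i \in F} f_i$ into a message, since a radius can be sent as its
exponent. If the costs are $O(\log n)$-bit fractions or floating-point numbers,
the clients round this sum up to two significant binary digits, which multiplies
it by at most $3/2$. The value tested by $x_1$ is then still at least
$\FacLoc(F)$, and its expectation is at most $\frac{3}{2}A + 6A$. A trial is
accepted with probability at least $1/16$, and Theorem~\ref{theorem:main} holds
as stated.

\section{Concluding Remarks}

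Theorem~\ref{theorem:main} carries over to the clique setting of \cite{BHP12},
where each node can simulate one facility and one client. This gives an
expected-constant-round algorithm for that setting which does not go through
ruling sets.

Our running time is constant in expectation, and it exceeds $2 + 4t$ rounds with
probability at most $(7/8)^t$ for integer costs. It would be interesting to know
whether the voting rule can be derandomized within a constant number of rounds.
Our argument also has no bearing on the message-dissemination problem posed in
\cite{HP13}, beyond showing that facility location does not require it.

\begin{thebibliography}{99}

\bibitem{ANS15}
H.-C. An, A. Norouzi-Fard, and O. Svensson.
Dynamic facility location via exponential clocks.
In \textit{SODA}, 2015. arXiv:1411.4476.

\bibitem{BCIS05}
M. B\u{a}doiu, A. Czumaj, P. Indyk, and C. Sohler.
Facility location in sublinear time.
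In \textit{ICALP}, 2005.

\bibitem{BHP12}
A. Berns, J. Hegeman, and S. V. Pemmaraju.
Super-fast distributed algorithms for metric facility location.
In \textit{ICALP}, pages 428--439, 2012. Full version: arXiv:1308.2473.

\bibitem{CKPU23}
M. Cambus, F. Kuhn, S. Pai, and J. Uitto.
Time and space optimal massively parallel algorithm for the 2-ruling set problem.
In \textit{DISC}, 2023. arXiv:2306.00432.

\bibitem{CS03}
F. A. Chudak and D. B. Shmoys.
Improved approximation algorithms for the uncapacitated facility location problem.
\textit{SIAM Journal on Computing}, 33(1):1--25, 2003.

\bibitem{CKP25}
V. Cohen-Addad, F. Kuhn, and Z. Parsaeian.
An efficient massively parallel constant-factor approximation algorithm for the
$k$-means problem.
arXiv:2507.14089, 2025.

\bibitem{CGJKV24}
A. Czumaj, G. Gao, S. H.-C. Jiang, R. Krauthgamer, and P. Vesel\'y.
Fully-scalable MPC algorithms for clustering in high dimension.
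In \textit{ICALP}, 2024. arXiv:2307.07848.

\bibitem{CJJLW26}
A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, and W. Wang.
Fully scalable MPC algorithms for Euclidean clustering: Constant approximation
in constant rounds.
arXiv:2604.00954, 2026.

\bibitem{GLS06}
J. Gehweiler, C. Lammersen, and C. Sohler.
A distributed $O(1)$-approximation algorithm for the uniform facility location
problem.
In \textit{SPAA}, pages 237--243, 2006.

\bibitem{HP13}
J. Hegeman and S. V. Pemmaraju.
A super-fast distributed algorithm for bipartite metric facility location.
In \textit{DISC}, pages 522--536, 2013. Full version: arXiv:1308.2694.

\bibitem{HP15}
J. Hegeman and S. V. Pemmaraju.
Sub-logarithmic distributed algorithms for metric facility location.
\textit{Distributed Computing}, 28(5):351--374, 2015.

\bibitem{HPS14}
J. Hegeman, S. V. Pemmaraju, and V. B. Sardeshmukh.
Near-constant-time distributed algorithms on a congested clique.
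In \textit{DISC}, 2014. arXiv:1408.2071.

\bibitem{MP03}
R. R. Mettu and C. G. Plaxton.
The online median problem.
\textit{SIAM Journal on Computing}, 32(3):816--832, 2003.

\bibitem{MW05}
T. Moscibroda and R. Wattenhofer.
Facility location: Distributed approximation.
In \textit{PODC}, pages 108--117, 2005.

\bibitem{PP09}
S. Pandit and S. V. Pemmaraju.
Return of the primal-dual: Distributed metric facility location.
In \textit{PODC}, pages 180--189, 2009.

\bibitem{RV98}
S. Rajagopalan and V. V. Vazirani.
Primal-dual RNC approximation algorithms for set cover and covering integer
programs.
\textit{SIAM Journal on Computing}, 28(2):525--540, 1998.

\end{thebibliography}

\end{document}
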